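# Universal Codes Faster than the Forward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the regret guarantee of Bayesian expert tracking is available at a lower price than Bayesian inference. For every Markov prior $\pi$ on sequences of $k$ experts, we give a deterministic strategy that takes $O(k)$ time per round and has regret at most $-\ln\pi(\xi^t)$ against every expert sequence $\xi^t$, with no additional term. The forward algorithm takes $k^2$ time, and we prove that for some priors no hidden Markov model with $k^{2-\varepsilon}$ edges per round comes close to this regret. The same method handles arbitrary distributions on block lengths in $O(k\log t)$ amortised time. For context-free priors it reduces the total time from cubic to quadratic, which is optimal under the Orthogonal Vectors hypothesis. A randomised variant competes with the full Bayesian mixture, up to any prescribed fraction of the posterior entropy.

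## I. Introduction

A host who has promised to feed the hungriest guest at each of $k$ tables need not take everybody's order. It is enough to hear the $k$ largest orders. A table that was not heard from receives a standard portion, the size of the smallest order taken. The food for these portions is saved at the tables that were heard from more than once.

In this paper we apply this economy to universal coding. There is a set $\Xi$ of $k$ experts. In round $t$ every expert $\xi$ announces a distribution $P_{\xi,t}$ on a countable outcome space. We announce a distribution $Q_t$, observe $x_t$, and pay $-\ln Q_t(x_t)$ nats. Write
$$Q(x^t)=\prod_{i\le t}Q_i(x_i),\qquad P_{\xi^t}(x^t)=\prod_{i\le t}P_{\xi_i,i}(x_i).$$
Our *regret* against the expert sequence $\xi^t$ is $\ln\big(P_{\xi^t}(x^t)/Q(x^t)\big)$. Nothing is assumed about the data or the experts.

Mixing over expert sequences with a prior $\pi$ gives regret at most $-\ln\pi(\xi^t)$. Vovk [3] explained Fixed Share [2] in this way. Koolen and de Rooij [1] developed the idea into a general language of expert hidden Markov models (EHMMs). These are evaluated by the forward algorithm, at one unit of work per *edge* of the transition diagram. Their central problem is to trade predictive performance against running time. For instance, general transitions between experts cost $k^2$ operations per round, so they turn to uniform switching, convolution kernels and geometric drift.

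Two ways of economising have been studied. One is to choose a prior with special structure [1], [7]. The other is to prune or approximate the prior and accept a larger regret, as do Willems and Krom [4], György, Linder and Lugosi [5] and, for general weighted automata, Mohri and Yang [6]. There is reason to expect that some such sacrifice is needed. Under standard conjectures, even finding the best path in hindsight takes essentially $k^2$ time per round [10].

Several of our ingredients have a history. Work on Mixing Past Posteriors [8], [9] exploits the fact that a weight vector need only dominate each term of a mixture. Sorted access with a threshold is used in databases [12] and in max-product inference [11], where the gain depends on the input being favourable. Decoding heuristics bound all unexplored states by a single value [13], and our accounting resembles that of Misra and Gries [14]. To our knowledge, these ideas have not previously given a worst-case speedup for general priors with unchanged regret bound.

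### A. Our Contribution

We show that no sacrifice is needed. The Bayesian guarantee can be attained at a cost proportional to the number of *states*, however many edges there are. The table lists total running times for $T$ rounds. Preprocessing does not depend on the data and is specified in the theorems.

| Prior | Exact sequential inference | Same regret bound, this paper |
|---|---|---|
| Any Markov chain | $O(k^2T)$ | $O(kT)$ |
| Any block lengths and switching kernel | $O(kT^2+k^2T)$ | $O(kT\log T)$ |
| Any fixed pushdown or context-free model | $O(T^3)$ | $O(T^2)$ |

It follows that every regret bound that is a sum of costs of blocks and switches can be attained in nearly linear time, if it can be attained at all (Corollary 6).

We prove two lower bounds. The first is unconditional and shows that our results cannot be obtained by designing a cleverer EHMM (Theorem 10). The second shows that the last row is conditionally optimal (Theorem 11).

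### B. Overview

Section II defines the guarantee we aim for, and Section III gives the two lemmas on which everything rests. Section IV applies them to three families of switching strategies. Section V contains the lower bounds. Section VI extends the results to mixtures, to Mixing Past Posteriors and to other losses.

## II. Models and Path Bounds

A *model* is a Markov chain on a countable set of *configurations*. In each round the chain occupies a configuration $c$ and follows an expert $\Lambda(c)$. Between rounds it makes a fixed number of *moves*, each given by a stochastic matrix that may depend on the round.

A *path* $p$ of length $t$ lists all configurations visited up to round $t$. It has a probability $\pi(p)$, an expert sequence $\xi^t(p)$ and a *score*
$$V(p)=\pi(p)\,P_{\xi^t(p)}(x^t).$$
The Bayesian code assigns probability $\sum_pV(p)$ to the data. We say that a strategy *attains the path bound* if, for all $t$, all data and all expert predictions,
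$$Q(x^t)\ge V(p)\quad\text{for every path $p$ of length $t$.}\tag{1}$$
Thus its regret against $\xi^t(p)$ is at most $-\ln\pi(p)$.

When each expert sequence has one path, (1) is exactly the bound of [1, Lemma 1]. The explicit bounds in [1] for Fixed Share, decreasing switching rates, run-lengths and kernels against an expert sequence are all obtained from a single path. We return to the sum over paths in Section VI-A.

There is no slack in (1). Let the outcome space contain $\Xi$, and let every expert predict its own name with certainty. Regret at most $\varphi(\xi^T)$ then forces $Q(\xi^T)\ge e^{-\varphi(\xi^T)}$. Hence every attainable regret bound satisfies
$$\sum_{\xi^T}e^{-\varphi(\xi^T)}\le1,\tag{2}$$
and $\varphi=-\ln\pi$ meets this with equality.

As in [1], running time counts operations on real numbers. Our strategies output their predictions as vectors of weights on the experts.

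## III. Regret Bounds from Covers

The forward algorithm performs a move by replacing a weight vector $v$ with $vA$. The proof of (1) uses only two properties of this product. We write $|v|$ for the sum of the entries of $v$.

**Definition 1 (Cover).** Let $v$ be a nonnegative vector and $A$ a nonnegative matrix. A vector $w$ is a *cover* of the terms $v_iA_{ij}$ if
$$|w|\le\sum_{i,j}v_iA_{ij}\qquad\text{and}\qquad w_j\ge v_iA_{ij}\quad\text{for all }i,j.$$

If the terms are split into groups, then the sum of covers of the groups is a cover of the whole.

A *covering strategy* keeps weights on configurations, starting with the initial distribution $w_1$. In round $t$ it predicts
$$Q_t=\frac1{|w_t|}\sum_cw_t(c)P_{\Lambda(c),t},$$
or arbitrarily if $w_t=0$. It then forms $v_t(c)=w_t(c)P_{\Lambda(c),t}(x_t)$, and obtains $w_{t+1}$ by applying a cover for each move in turn.

**Lemma 2 (Regret of Covering Strategies).** *Every covering strategy satisfies*
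$$Q(x^t)\ \ge\ |v_t|\ \ge\ \sum_c\ \sup_{p\text{ ending in }c}V(p).\tag{3}$$
*In particular it attains the path bound.*

*Proof.* The first property of covers gives $|w_{i+1}|\le|v_i|$. Put $|v_0|=1$. If $|v_t|>0$, then $Q_i(x_i)=|v_i|/|w_i|\ge|v_i|/|v_{i-1}|$ for all $i\le t$, and the product telescopes. If $|v_t|=0$, the first inequality is trivial. The second property gives $v_t(c)\ge V(p)$ for every path $p$ ending in $c$, by induction along $p$. ∎

The smallest cover is the Viterbi update $w_j=\max_iv_iA_{ij}$, which is as expensive as the product. However, there is a cover that is much cheaper than either. We use Frederickson's theorem [15]: the $N$ largest keys of a heap-ordered binary tree can be found deterministically in $O(N)$ time. (An ordinary priority queue takes $O(N\log N)$.) Call a matrix *prepared* if each row is stored as a binary max-heap, where zero entries may be left out. Preparation takes time linear in the number of stored entries.

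**Lemma 3 (Linear-Time Cover).** *Given a prepared $m\times n$ matrix $A$ and any $v\ge0$, a cover can be computed in $O(m+n)$ time.*

*Proof.* If fewer than $n$ entries are stored, return $vA$. Otherwise select the $n$ largest terms $v_iA_{ij}$, and let $\theta$ be the smallest of them. Put
$$w_j=\begin{cases}\text{the largest selected term in column }j&\text{if there is one,}\\ \theta&\text{otherwise.}\end{cases}$$
Every $w_j$ is at least $\theta$ and every unselected term is at most $\theta$, so $w$ dominates all terms.

Suppose that the selected terms occupy $h$ columns. Then $n-h$ of them were not used, and each of these is at least $\theta$. They pay for the $n-h$ columns that received $\theta$. Hence $|w|$ is at most the sum of the selected terms.

For the running time, note that multiplying row $i$ by $v_i$ preserves its heap order. Hang the $m$ rows below a binary tree of $m-1$ dummy nodes with key $+\infty$, and select the $n+m-1$ largest keys. A product is evaluated only when its node is visited. ∎

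**Example 1.** Let the terms be
$$\begin{pmatrix}.30&.25&.05\\.20&.05&.05\\.02&.03&.05\end{pmatrix}.$$
The forward algorithm returns $(.52,.33,.15)$. Lemma 3 selects $.30$, $.25$ and $.20$, and returns $(.30,.25,.20)$. The weight $.20$ is not needed in the first column, so it is moved to the third.

## IV. Switching Strategies

### A. Arbitrary Transitions

**Theorem 4 (Markov Priors).** *For every Markov prior $\pi$ on sequences of $k$ experts with a fixed transition matrix, there is a deterministic strategy with*
$$\ln\frac{P_{\xi^t}(x^t)}{Q(x^t)}\le-\ln\pi(\xi^t)\qquad\text{for all }t,\ x^t,\ \xi^t,$$
*that takes $O(k)$ time in every round, after $O(k^2)$ preprocessing.*

*More generally, suppose a model has $n_t$ configurations in round $t$ and one move between rounds, given by a prepared matrix. Then its path bound is attained in time $O(k+n_t+n_{t+1})$ in round $t$.*

*Proof.* Use the cover of Lemma 3 in Lemma 2. ∎

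This is optimal, since the $k$ losses have to be read. The second statement covers every EHMM with finitely many productive states per round, once its silent states have been summed out. In particular, the relationship between the experts may be any weighted graph or metric space, at the same cost per round as Fixed Share.

### B. Arbitrary Run-Lengths

A *block prior* draws the first expert from a given distribution. A block of expert $\xi$ that starts in round $s$ has length $d\in\{1,2,\dots,\infty\}$ with probability $\tau_{\xi,s}(d)$. The next block starts in round $u=s+d$, and uses expert $\xi'$ with probability $\kappa_u(\xi,\xi')$. This includes the run-length model, the decreasing switching rates and their kernel interpolations from [1].

A *history* divides the first $t$ rounds into blocks and names their experts. In its prior probability, the last block contributes the probability of lasting at least until round $t$.

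Say that a length $d$ has *level* $h$ if $2^h\le d<2^{h+1}$. Preprocessing consists of preparing each $\kappa_u$, and storing each level of each $\tau_{\xi,s}$ as a heap together with its sum.

**Theorem 5 (Block Priors).** *For every block prior there is a deterministic strategy whose regret against every history is at most $-\ln\pi(\text{history})$, and which takes $O(kt\log t)$ time for the first $t\ge2$ rounds. If $\tau$ and $\kappa$ do not depend on time, $O(k^2)$ preprocessing suffices.*

*Proof.* We use the doubling schedule familiar from online multiplication [16]. At level $h$, divide the rounds into consecutive *batches* of size $2^h$. A block of level $h$ belongs to the batch that contains its starting round $s$. This batch ends by round $s+2^h-1$, so it ends no later than the block does.

Consider the model that draws the length of each block when the block starts. The configuration is $(\xi,s,u)$ until the batch ends, and $(\xi,u)$ afterwards. An infinite block has configuration $(\xi,\infty)$ from the start. After round $t$ there are three moves:

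1. If its batch ends in round $t$, then $(\xi,s,u)$ moves to $(\xi,u)$.
2. The configuration $(\xi,t+1)$ moves to $\xi'$ with probability $\kappa_{t+1}(\xi,\xi')$.
3. The configuration $\xi'$ draws the length of a block starting in round $t+1$.

We store the weights of the configurations $(\xi,u)$ explicitly. The weight of $(\xi,s,u)$ has the form $F_\xi(s)\tau_{\xi,s}(u-s)$, so one number $F_\xi(s)$ represents all of them. Move 3 is therefore performed exactly in $O(k)$ time. Move 2 takes $O(k)$ time by Lemma 3.

For move 1, fix an expert and a batch of level $h$ that has just ended. Its terms $F_\xi(s)\tau_{\xi,s}(u-s)$ have $2^h$ rows $s$ and fewer than $2^{h+1}$ columns $u$. We cover them in $O(2^h)$ time, and add the result to the weights of the configurations $(\xi,u)$. This happens once every $2^h$ rounds, and up to round $t$ only for $2^h\le t$. The total cost is $O(kt\log t)$. If $\tau$ does not depend on $s$, all rows share one heap, which can be built within the same time.

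An observation multiplies all weights of an expert by the same number, so we keep one scale factor per expert. If this factor becomes zero we erase the expert's weights, charging the cost to their creation. The total weight of each expert is needed for prediction. It is updated with each move, using the stored sums.

This is a covering strategy. A history corresponds to one path for each value of $u>t$. These paths end in distinct configurations, and their probabilities add up to that of the history. The regret bound now follows from (3). ∎

When $\tau$ does not depend on time, the length distribution alone can also be handled exactly by online fast convolution, in $O(kt\log^2t)$ time. Theorem 5 needs no such algebraic structure. This generality allows us to start from the desired regret bound instead of a prior.

**Corollary 6 (Every Additive Bound Is Cheap).** *Fix $T\ge2$ and $k\ge2$. Let $\varphi(\xi^T)$ charge a real cost $a(\xi,s,u)$ for each maximal block of expert $\xi$ on rounds $s,\dots,u-1$. Let it also charge $b(\xi,\xi',u)$ for each switch from $\xi$ to $\xi'$ in round $u$. Suppose some strategy, however slow, guarantees regret at most $\varphi$ at time $T$ on an outcome space of size at least $k$. Then so does a strategy that takes $O(kT\log T)$ time, after preprocessing linear in the size of the tables $a$ and $b$.*

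*Proof.* Put $Y(\xi,T+1)=1$ and compute backwards
$$X(\xi,s)=\sum_{u=s+1}^{T+1}e^{-a(\xi,s,u)}Y(\xi,u),\qquad Y(\xi,u)=\sum_{\xi'\ne\xi}e^{-b(\xi,\xi',u)}X(\xi',u).$$
Let $\tau_{\xi,s}$ and $\kappa_u(\xi,\cdot)$ be the normalised summands, and draw the first expert in proportion to $X(\xi,1)$. By telescoping, this block prior equals $e^{-\varphi}/Z$, where $Z=\sum_{\xi^T}e^{-\varphi(\xi^T)}$. By (2) we have $Z\le1$. Apply Theorem 5. ∎

### C. Nested Switching

Some switches are interruptions, after which the previous regime resumes. Interruptions may themselves be interrupted, as when a document contains a table that contains a formula. To describe this we need a stack.

A *pushdown model* has a finite set $\mathcal S$ of states labelled by experts, an initial distribution on $\mathcal S$, and an initially empty stack over a finite alphabet $\Gamma$. After each round, state $q$ does one of the following.

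- It steps to $q'$, with probability $\sigma(q,q')$.
- It pushes $\gamma$ and enters $q'$, with probability $\mu(q,q',\gamma)$.
- It pops, with probability $\nu(q)$. If the popped symbol is $\gamma$, the next state is drawn from $\omega(\cdot\mid q,\gamma)$. An empty stack returns $\bot$ and stays empty.

There are exponentially many configurations. Sharing the lower parts of stacks [17] reduces the cost of exact inference to $O(t^3)$, as in probabilistic Earley parsing [18]. We remove another factor $t$.

**Theorem 7 (Pushdown Priors).** *The path bound of every pushdown model is attained by a deterministic strategy that takes $O(t|\mathcal S|^3|\Gamma|)$ time in round $t$, without preprocessing.*

*Proof.* A *frame* is either the root $o$, or a pair $(s,q)$ recording that a push after round $s$ led to state $q$. Annotate each stack symbol with the frame created when it was pushed. A configuration then reads
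$$c=(f_0,\gamma_1,f_1,\dots,\gamma_h,f_h,q),\qquad f_0=o.$$
The annotation is determined by the path, so paths and their probabilities are unchanged. We represent the weight of $c$ as
$$W(f_h,q)\prod_{i=1}^h\beta_{f_i}(f_{i-1},\gamma_i).\tag{4}$$
For $f\ne o$, here $\beta_f$ is a probability distribution on pairs of an earlier frame and a symbol. It is fixed when $f$ is created. Summing out the stack shows that $W(f,q)$ is the total weight of the configurations with top frame $f$ and state $q$. Prediction and conditioning therefore involve only $W$.

Let $\beta_o$ be the point mass at $(o,\bot)$. The distributions $\beta_f$ form the rows of a growing matrix, and we prepare each row when it is created. Given $W$ after conditioning on $x_t$, we compute the next table $W'$ as follows.

*Pushes.* For each new frame $g=(t,q')$, put
$$a_g(f,\gamma)=\sum_qW(f,q)\mu(q,q',\gamma),\qquad W'(g,q')=|a_g|,\qquad\beta_g=a_g/|a_g|.$$
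The other entries $W'(g,\cdot)$ are zero, and $\beta_g$ is arbitrary if $a_g=0$.

*Pops.* For each $q$, use Lemma 3 to compute a cover $y_q$ of the terms $W(g,q)\nu(q)\beta_g(f,\gamma)$, with rows $g$ and columns $(f,\gamma)$.

*Old frames.* For each frame $f$ that already existed, put
$$W'(f,q')=\sum_qW(f,q)\sigma(q,q')+\sum_{q,\gamma}y_q(f,\gamma)\,\omega(q'\mid q,\gamma).$$

We check that this is a cover for the weights (4). Steps and pushes preserve the weight that they move, and pops do not increase it, so $|W'|\le|W|$. A configuration with a new top frame receives exactly the sum of its incoming terms, because $W'(g,q')\beta_g=a_g$.

Now take a configuration $(\dots,f,q')$ with an old top frame, and let $\Pi$ be its product in (4). Its incoming terms are $\Pi\,W(f,q)\sigma(q,q')$ for steps, and
$$\Pi\,\beta_g(f,\gamma)W(g,q)\nu(q)\,\omega(q'\mid q,\gamma)\ \le\ \Pi\,y_q(f,\gamma)\,\omega(q'\mid q,\gamma)$$
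for pops. The case $g=f=o$, $\gamma=\bot$ is the pop of an empty stack. The new weight $\Pi\,W'(f,q')$ dominates these terms.

There are $O(t|\mathcal S|)$ frames, which gives the stated running time. ∎

**Corollary 8 (Coding without Parsing).** *Fix a probabilistic context-free grammar in Chomsky normal form with terminals $\Xi$. There is a deterministic strategy that takes $O(T^2)$ time for $T$ rounds, and whose regret against the yield $\xi^T$ of any parse tree is at most $-\ln\Pr(\text{tree})$.*

*Proof.* We follow the classical conversion to Greibach form [19], keeping track of individual trees. Discard nonterminals that have no finite tree of positive probability. An *$A/B$-tree* is a tree with root $A$ from whose leftmost branch a proper subtree with root $B$ has been removed.

An $A$-tree is either one rule $A\to\xi$, or a rule $B\to\xi$ together with an $A/B$-tree. An $A/B$-tree consists of a rule $D\to BC$, a $C$-tree and, unless this $D$ is the root, an $A/D$-tree. Expand the $C$-tree by the first decomposition. This gives weighted rules $X\to\xi\alpha$, where $\alpha$ has at most two nonterminals. Their derivations correspond bijectively to trees, with the same yields and weights.

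Let $Z_X$ be the total weight of the $X$-trees. We have $Z_A\le1$. Also $Z_{A/B}$ is finite, because inserting a fixed $B$-tree maps $A/B$-trees injectively to $A$-trees. Discard every $X$ with $Z_X=0$, and multiply the weight of $X\to\xi\alpha$ by $Z_X^{-1}\prod_{Y\in\alpha}Z_Y$. The weights become probabilities, and every complete derivation is multiplied by $1/Z_{\rm start}\ge1$.

Use these rules as the states of a pushdown model, each labelled by its terminal, and begin by drawing a rule for the start symbol. If $\alpha=Y$, draw a rule for $Y$. If $\alpha=YY'$, do the same and push $Y'$. If $\alpha$ is empty, pop a nonterminal and draw a rule for it, restarting on $\bot$. Each derivation is a path with the same probability, so Theorem 7 applies. ∎

In particular, with one expert per letter, we can encode a string as compactly as its best parse would, in quadratic time. By contrast, for some fixed grammar, merely recognising the language in $O(T^{3-\varepsilon})$ time by a combinatorial algorithm would improve the best combinatorial algorithms for finding cliques [20].

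## V. Lower Bounds

### A. Hidden Markov Models Need Quadratically Many Edges

In [1], silent states reduce the edge count of Fixed Share and of parameter drift from $k^2$ to $O(k)$. One might hope to imitate Theorem 4 in the same way, at least approximately. We show that this is impossible.

An EHMM has *$e$ edges per round* if, for every $t$, at most $e$ edges can be used between its $t$th and $(t+1)$st productive states. As the forward algorithm requires, there are no cycles of silent states. The states may carry any additional information.

The following lemma is a probabilistic version of Nechiporuk's argument for rectifier networks (see [21]). Fix $L\ge2$. Call a nonnegative vector *sparse* if it has fewer than $L$ nonzero entries. Call it *flat* if it is a nonnegative combination of indicators of sets of size $L$. Every nonnegative vector is a sparse one plus a flat one: while $L$ entries are positive, lower them equally until one vanishes.

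**Lemma 9 (Structure of Small Networks).** *Let a Markov chain cross an acyclic network with $e$ edges from a source to a sink, starting from any distribution on the sources. Let the sources and sinks be disjoint and labelled by experts. Then the joint law of the two labels is $\mu_1+\mu_2$, where $\mu_1\ge0$ is supported on at most $eL^2$ pairs, and $\mu_2$ is a nonnegative combination of uniform distributions on $L\times L$ rectangles.*

*Proof.* Let $b_z$ be the law of the sink label when starting from node $z$. At each source $z$, place a vector $a_z$ that puts the starting probability of $z$ on its label. Put $a_z=0$ elsewhere. The joint law is $\sum_za_z\otimes b_z$.

Visit the nodes other than sinks in topological order. At $z$, keep the flat part of $a_z$. Send the sparse part along the outgoing edges, multiplied by their probabilities. Since $b_z$ is the corresponding average over the successors of $z$, the sum $\sum_za_z\otimes b_z$ does not change.

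In the end, $a_z$ has at most $L\cdot\operatorname{indeg}(z)$ nonzero entries, and it is flat unless $z$ is a sink. Now split each $b_z$ into a sparse and a flat part. At a sink, $b_z$ is entirely sparse. The sparse parts contribute at most $\sum_zL^2\operatorname{indeg}(z)=eL^2$ pairs. All other terms are products of two flat vectors. ∎

**Theorem 10 (Separation from EHMMs).** *Let $0<\varepsilon<1$ and let $k$ be sufficiently large. There is a Markov prior $\pi$ on $k$ experts with the following property. For every EHMM with at most $k^{2-\varepsilon}$ edges per round and every $T$, there are data, expert predictions and a sequence $\xi^T$ with $\pi(\xi^T)>0$, against which the EHMM has regret at least*
$$-\ln\pi(\xi^T)+\frac\varepsilon5\,(T-1)\ln k.$$

*Proof.* Put $d=\lfloor k^{1-\varepsilon/4}\rfloor$ and $L=\lceil(k/d)\log_2k\rceil$. Let $K$ be the sum of $d$ independent uniformly random permutation matrices.

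The sum $X$ of the entries of $K$ in a fixed rectangle is a sum of independent hypergeometric variables. By [22, Theorem 4], its moment generating function is at most that of the corresponding binomial variable. Hence it obeys the Chernoff bound $\Pr(X\ge y)\le2^{-y}$ for $y\ge6\,\mathrm EX$. A union bound, with failure probability at most $k^2k^{-3}+k^{2L}k^{-6L}<1$, gives a matrix $K$ such that

- every entry is at most $3\log_2k$, and
- every $L\times L$ rectangle has sum at most $6dL^2/k$.

Let $\pi$ have transition matrix $K/d$ and uniform initial distribution. Under $\pi$, each pair $(\xi_t,\xi_{t+1})$ has law $\lambda=K/(kd)$.

Let $M$ be the law of the state sequence of the EHMM, up to its $T$th productive state. Suppose every expert predicts its own name and $x^T=\xi^T$. The regret is then $-\ln M(\xi^T)$. It therefore suffices to bound from below the relative entropy
$$\Delta=\sum_{\xi^T}\pi(\xi^T)\ln\frac{\pi(\xi^T)}{M(\xi^T)},$$
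which we may assume to be finite.

Let $\rho$ draw $\xi^T$ from $\pi$, and then draw the states from $M(\cdot\mid\xi^T)$. Then $\Delta=D(\rho\|M)$. Write $q_t$ for the $t$th productive state, and $z_t$ for the part of the state sequence from $q_t$ to $q_{t+1}$. The chain rule, the Markov property of $M$ and convexity give
$$\Delta\ \ge\ \sum_{t<T}D\big(\rho(z_t)\,\big\|\,\rho(q_t)M(z_t\mid q_t)\big)\ \ge\ \sum_{t<T}D(\lambda\|\mu^t).$$
Here $\mu^t$ is the law of the two labels under $\rho(q_t)M(z_t\mid q_t)$, and the last step is data processing.

Write $\mu^t=\mu_1+\mu_2$ by Lemma 9. Let $U$ be the support of $K$ minus the support of $\mu_1$. The two properties of $K$ give
$$\lambda(U)\ge1-k^{2-\varepsilon}L^2\,\frac{3\log_2k}{kd}=1-o(1),\qquad\mu^t(U)\le\frac{6d}k.$$
Consequently, for large $k$,
$$D(\lambda\|\mu^t)\ \ge\ \lambda(U)\ln\frac1{\mu^t(U)}-\ln2\ \ge\ \frac\varepsilon5\ln k.\qquad∎$$

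So EHMMs face a real tradeoff between time and regret for this prior, whereas covering strategies face none.

### B. Nested Switching Needs Quadratic Time

Covers save time by reusing weight where paths merge. If paths never merge, the path bound forces exact Bayesian prediction. We use this to show that Theorem 7 is tight.

The Orthogonal Vectors problem asks, given $a_1,\dots,a_n,b_1,\dots,b_n\in\{0,1\}^d$, whether $a_i\cdot b_j=0$ for some $i,j$. The Orthogonal Vectors hypothesis states that for no $\varepsilon>0$ can this be decided in $n^{2-\varepsilon}\operatorname{poly}(d)$ time. On the word RAM it follows from the Strong Exponential Time Hypothesis [23]. We assume it for the machine on which the strategy runs.

**Theorem 11 (Pushdown Lower Bound).** *There is a pushdown model with eleven states such that any deterministic strategy attaining its path bound decides Orthogonal Vectors in $O(nd)$ rounds. Under the hypothesis, no such strategy handles $T$ rounds in $O(T^{2-\varepsilon})$ time.*

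*Proof.* The stack alphabet is $\{0,1,\langle,\rangle\}$, and each state is its own expert. The model starts in a uniformly chosen writing state and behaves as follows.

- Each of the four writing states $\mathsf W_\gamma$ pushes $\gamma$, and enters one of the writing states or $\mathsf I$, uniformly.
- The idle state $\mathsf I$ steps to $\mathsf I$ or $\mathsf S$, uniformly.
- The skipping state $\mathsf S$ pops. On $\langle$ it enters $\mathsf S$ or $\mathsf C_\langle$, uniformly. On $\bot$ it enters $\mathsf E$. Otherwise it stays in $\mathsf S$.
- The checking states $\mathsf C_\langle,\mathsf C_0,\mathsf C_1$ pop. On a bit $\gamma$ they enter $\mathsf C_\gamma$, and otherwise $\mathsf A$.
- The accepting state $\mathsf A$ pops. On $\bot$ it enters $\mathsf E$, and otherwise it stays in $\mathsf A$.
- The end state $\mathsf E$ steps to itself.

Given an instance, let $z=\langle a_1\rangle\cdots\langle a_n\rangle$, a word of length $\ell=n(d+2)$. We declare certain states *allowed* in each round.

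1. In each of the first $\ell$ rounds one writing state is allowed, so that together they spell $z$ backwards. In all later rounds $\mathsf I$ and $\mathsf S$ are allowed.
2. In the next $\ell+1$ rounds nothing else is allowed.
3. Then each $b_j$ receives $d+1$ rounds, numbered $0,\dots,d$. Round $0$ also allows $\mathsf C_\langle$. Round $c\ge1$ also allows $\mathsf C_0$, and allows $\mathsf C_1$ if $b_j(c)=0$.
4. One last round allows nothing else.

This takes $T=O(nd)$ rounds. The outcomes are the state names and a symbol $*$. Up to round $T$, and as long as only $*$ has occurred, the allowed experts predict $*$ with certainty. In every other case an expert predicts its own name. Each path thus produces one outcome sequence.

*Some path produces $*\cdots*\mathsf A$ within $T$ rounds if and only if there is an orthogonal pair.* By idling for a suitable time, a path can enter $\mathsf C_\langle$ in front of any $a_i$ in round $0$ of any $b_j$. It remains allowed for the next $d$ rounds exactly when $a_i\cdot b_j=0$, and then it enters $\mathsf A$. There is no other allowed route to $\mathsf A$.

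*Distinct paths of length $T'=T+\ell+2$ produce distinct outcome sequences.* Let $t\le T+1$ be the first round with an outcome other than $*$. From round $t$ on the states are displayed, so we must recover the earlier ones. They are forced if $t\le\ell+2$, or if the state in round $t$ is $\mathsf I$.

Otherwise the path wrote $z$, entered $\mathsf S$ in some round $t_0\le t$, and enters $\mathsf E$ in round $t_0+\ell+1\le T'$. Since $\mathsf E$ is never allowed, this entry is displayed and reveals $t_0$. Recall that $\mathsf A$ is never allowed either. If the state in round $t$ is a checking state or $\mathsf A$, the path therefore left $\mathsf S$ at the most recently popped $\langle$. If it is $\mathsf S$ or $\mathsf E$, the path was in $\mathsf S$ from round $t_0$ until round $t-1$. This determines the path.

By (1), the strategy gives each produced sequence at least the probability of its path. These probabilities sum to one, so it gives all other sequences probability zero. Now run the strategy on $*\cdots*$, which is produced by the path that writes $z$ and idles. It assigns positive probability to $\mathsf A$ in one of the first $T$ rounds if and only if there is an orthogonal pair. ∎

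## VI. Extensions

### A. Competing with the Mixture

When many paths contribute, the Bayesian code is shorter than (1) guarantees. Its length equals the posterior mean of $-\ln V(p)$, minus the entropy of the posterior. We now recover all but a fraction $\eta\in(0,1)$ of this entropy.

Put $r=1/(1-\eta)$. For a bounded random variable $Y\ge0$, let $G(Y)=\exp\mathrm E\ln Y$. We have
$$G\Big(\sum_iY_i\Big)\ge\sum_iG(Y_i),\qquad G\big(\|(Y_i)_i\|_r\big)\ge\big\|(G(Y_i))_i\big\|_r.\tag{5}$$
For the first inequality, take expectations in $\ln\sum_iY_i\ge\sum_i\lambda_i\ln(Y_i/\lambda_i)$ with probabilities $\lambda_i\propto G(Y_i)$. Countable sums follow by monotonicity. The second inequality is the first applied to the variables $Y_i^r$.

We keep large terms exactly and sample small ones, as in the resampling scheme of Fearnhead and Clifford [24]. The sampling error is paid for by the gap between the norms $\|\cdot\|_1$ and $\|\cdot\|_r$. From now on, prepared matrices also store the sum of every subtree.

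**Lemma 12 (Randomised Cover).** *Given a prepared $m\times n$ matrix $A$ and any $v\ge0$, one can compute in $O((m+n/\eta)\log(2mn))$ time a random vector $w$ such that*
$$|w|\le\sum_{i,j}v_iA_{ij}\ \text{ surely},\qquad G(w_j)\ge\|(v_iA_{ij})_i\|_r\ \text{ for all }j.$$

*Proof.* Let $N=\lceil5n/\eta\rceil$. If at most $N$ entries are stored, return $vA$. Otherwise call the $N$ largest terms the *head* and the others the *tail*. Let $\theta$ be the smallest head term. In column $j$, let $h_j$ be the $r$-norm of the head and $m_j$ the sum of the tail. Put $R=\sum_jm_j$. If $R=0$, return $h$.

Draw $N$ independent tail terms with probabilities proportional to their values, and let $N_j$ count those in column $j$. Return $w=h+y$, where
$$y_j=(N_j+1)\cdot\begin{cases}R/(N+n)&\text{if }R\ge e\theta(N+n),\\R/(N+1)&\text{otherwise.}\end{cases}$$
If ties are broken by depth, the tail is a union of at most $N+m$ subtrees. The stored sums then give $R$, and let us draw each sample in logarithmic time. The numbers $m_j$ are never computed.

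A binomial variable with parameters $N$ and $s>0$ satisfies $\mathrm E[1/(N_j+1)]\le1/((N+1)s)$. By Jensen's inequality, $G(N_j+1)\ge(N+1)m_j/R$. The $r$-norm of the tail in column $j$ is at most $\min\{m_j,\ \theta^\eta m_j^{1-\eta}\}$. By (5) and the triangle inequality, the second claim follows if $G(y_j)$ is at least this minimum.

In the first case $|y|=R$, so the total weight does not increase. Moreover $G(y_j)\ge e\theta$, and $G(y_j)\ge m_jN/(N+n)\ge m_je^{-\eta}$. Hence
$$G(y_j)\ge(e\theta)^\eta(m_je^{-\eta})^{1-\eta}\ge\theta^\eta m_j^{1-\eta}.$$

In the second case $G(y_j)\ge m_j$, but there is an excess weight
$$|y|-R=\frac{R(n-1)}{N+1}\le e\theta n\Big(1+\frac nN\Big)\le4\theta n.$$
The head pays for it. The function $a+b-\|(a,b)\|_r$ is nondecreasing in both arguments. For $a,b\ge\theta$ it is therefore at least $(2-2^{1-\eta})\theta\ge\eta\theta$. Forming the $h_j$ from the $N$ head terms takes at least $N-n$ such merges, which together save at least $(N-n)\eta\theta\ge4\theta n$. ∎

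**Theorem 13 (Regret against Mixtures).** *Use Lemma 12 in place of Lemma 3 in Theorem 4, 5 or 7. This multiplies the running time by $O(1/\eta)$ and a logarithmic factor. Fix data and expert predictions independently of the strategy's random choices. Then for every distribution $\rho$ on paths (on histories in Theorem 5),*
$$\mathrm E\big[-\ln Q(x^t)\big]\ \le\ \mathrm E_{p\sim\rho}\big[-\ln P_{\xi^t(p)}(x^t)\big]+D(\rho\|\pi)+\eta H(\rho).$$
*In particular, the expected codelength exceeds the Bayesian codelength by at most $\eta$ times the posterior entropy.*

*Proof.* In each move, the new weight of a configuration is a sum of exact terms and outputs of Lemma 12, with coefficients determined by the past. By (5) and the triangle inequality, its geometric mean given the past is at least the $r$-norm of its incoming terms. Induction over the moves, using the second part of (5), gives
$$G(v_t(c))\ge\big\|(V(p))_{p\text{ ending in }c}\big\|_r.$$
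The inequality $Q(x^t)\ge|v_t|$ of Lemma 2 still holds surely. Summing over $c$, by (5) and the triangle inequality, yields $G(Q(x^t))\ge\|(V(p))_p\|_r$. The same step works for histories, because the score of a history is a sum of path scores with at most one for each $c$. Finally, Jensen's inequality gives
$$\ln\|V\|_r=(1-\eta)\ln\sum_pV(p)^r\ \ge\ \mathrm E_\rho\ln V(p)+(1-\eta)H(\rho).$$
This rearranges to the first claim. For the second, let $\rho$ be the posterior. ∎

There is no penalty per round, and for a point mass $\rho$ there is no penalty at all.

### B. Mixing Past Posteriors

This algorithm [8] predicts with weights $\sum_{s<t}\gamma_t(s)p_s$, where $p_s$ is the posterior after round $s$ and $\gamma_t$ is a distribution on the past. Its bounds are sums of inequalities for single rounds, which use only that the weights dominate each $\gamma_t(s)p_s$. For a general scheme $\gamma$, both the algorithm and its projection variant take $O(kt)$ time in round $t$ [9].

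Fix a horizon $T$. For each expert $\xi$, cover the terms $p_s(\xi)\gamma_t(s)$, with rows $s$ and columns $t\le T$, in batches as in Theorem 5. Before round $t$ this produces a vector $g_t$ that dominates every $\gamma_t(s)p_s$, and $\sum_{t\le T}|g_t|\le T$. Predicting with $g_t/|g_t|$ adds
$$\sum_{t\le T}\ln|g_t|\ \le\ \sum_{t\le T}(|g_t|-1)\ \le\ 0$$
to the bound. Thus any prepared mixing scheme can be run in $O(kT\log T)$ total time, with its bound at time $T$ unchanged.

### C. Other Losses and Investment

Our strategies use $P_{\xi,t}(x_t)$ only as a nonnegative number. For a $\lambda$-mixable loss, replace it by $\exp(-\lambda\cdot\text{loss})$ and apply the usual substitution function to the weights. The regret bounds are then divided by $\lambda$. Replacing it by the return of an asset gives investment strategies with the same guarantees. Both reductions are described in [1, Section V].

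## VII. Conclusion

The forward algorithm pays for every edge of a model, but its path bound can be attained by paying only for states. Where many large terms meet, all but one of them are spare. This spare weight suffices to protect every state that was not examined.

As a result, arbitrary Markov priors cost no more per round than Fixed Share, and arbitrary block lengths add a logarithmic factor. Context-free priors take quadratic time. Hidden Markov models with few edges cannot reproduce the first of these results, and the last is conditionally optimal.

We have not determined whether the logarithm in Theorem 5 or the factor $1/\eta$ in Theorem 13 is necessary. Theorem 11 concerns the exact path bound, and we leave open whether a small additive allowance permits subquadratic time for nested switching.
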